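\documentclass[10pt]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{times}

\newtheorem{myt}{Theorem}
\newtheorem{myl}{Lemma}
\newtheorem{myc}{Corollary}
\newtheorem{myo}{Observation}
\newtheorem{myd}{Definition}
\newcommand{\SPT}{\mathrm{SPT}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}
\title{Total stretch of SPT on single and identical parallel machines:
short proofs and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Jobs with release dates and processing times in $[1,\Delta]$ are to be
scheduled without preemption so that their total stretch is small. Srivastav
and Trystram stated that the Shortest Processing Time (SPT) rule is
$(\Delta-\frac1\Delta+1)$-competitive on one machine and
$(\Delta-\frac1\Delta+\frac32-\frac1{2m})$-competitive on $m$ identical
machines. We prove the first statement in half a page. We prove the second in
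about a page for all $m$ and all $\Delta\ge2$, with the ratio improved to
$\Delta+1-\frac1{m\Delta}$. The restriction is necessary: for every
$1<\Delta<2$ the second statement is false once $m$ is large enough, and it
already fails for $m=2$ and $\Delta=1.1$. For $1<\Delta<2$ our argument still
gives a ratio below $\Delta+1$.
\end{abstract}

\section{Introduction}

We study the online non-preemptive scheduling of $n$ jobs on $m$ identical
machines. Job $j$ is released at time $r_j\ge0$ and has processing time, or
length, $p_j\in[1,\Delta]$. If it completes at time $C_j$, its \emph{stretch}
is $s_j=(C_j-r_j)/p_j$, a measure of service quality due to Bender et
al.~\cite{BCM}. The cost of a schedule is $\sum s_j$, and the problems are
written $1|r_j|\sum s_j$ and $Pm|r_j|\sum s_j$. Whenever a machine is free and
some job is waiting, the SPT rule starts a shortest waiting job on it.

\subsection{Related works}

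With preemption, Muthukrishnan et al.~\cite{MRSG} proved that the Shortest
Remaining Processing Time (SRPT) rule is $2$-competitive for total stretch on
one machine. Without preemption, Bunde~\cite{Bunde} proved that SPT is
$\frac{\Delta+1}2$-competitive for total flow time on one machine. Tao and
Liu~\cite{TL} gave the ratios $\Delta+1$ and $\Delta+\frac32-\frac1{2m}$ for
weighted SPT and total weighted flow time, on one and on $m$ machines. For
total stretch, Srivastav and Trystram~\cite{ST} stated that SPT has competitive
ratio at most
\[
\rho(m,\Delta)=\Delta-\frac1\Delta+\frac32-\frac1{2m}.
\]
Their Theorem~1 is the case $m=1$ and their Theorem~2 is the general case.
Their argument uses a forest built from the SRPT schedule, exchanges of jobs,
four auxiliary non-preemptive schedules and a linear programming bound.

Our tools are classical. Splitting a weighted objective into nested sets of
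jobs with weights $p_j$ is the first step in proofs of the Kawaguchi--Kyan
bound~\cite{KK,Sch}; see~\cite[Lemma~1]{JS}. The WINE identity of Scully et
al.~\cite{SGH} is a related integral over thresholds, which Li~\cite{Li}
applied to flow time with non-preemptive tasks. Evaluating a schedule through
$\sum p_jS_j$, where $S_j$ is the start time, or through the midpoints of its
jobs follows Eastman et al.~\cite{EEI} and Goemans et al.~\cite{GQSSW}.
Bounding the volume of short jobs by looking back to the last idle time or long
job is familiar from Leonardi and Raz~\cite{LR}. The closest precedent for our
Lemma~\ref{volume} is the flow time analysis of Geng et al.~\cite{GSYZ}, who
compare the short jobs started by SPT with those completed by an optimal
schedule at an earlier time.

\subsection{Contributions}

We compare SPT directly with an optimal schedule, one length threshold at a
time, and then average over the threshold. No intermediate schedule is built
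and no cited result is needed. This gives the following.
\begin{itemize}
\item On one machine, SPT is $(\Delta-\frac1\Delta+1)$-competitive for every
$\Delta\ge1$ (Theorem~\ref{single}).
\item For every $m$ and every $\Delta\ge2$, SPT is
$(\Delta+1-\frac1{m\Delta})$-competitive, and hence
$\rho(m,\Delta)$-competitive (Corollary~\ref{claimed}). For every $m$ and
$\Delta>1$, its ratio is below $\Delta+1$ (Theorem~\ref{parallel}).
\item If $1<\Delta<2$ and $m(2-\Delta)>\Delta(2\Delta-1)$, then SPT is
\emph{not} $\rho(m,\Delta)$-competitive (Corollary~\ref{false}).
\end{itemize}
Thus Theorem~2 of~\cite{ST} cannot be proved as stated. Among the values
$\Delta>1$, it holds for all $m$ exactly when $\Delta\ge2$. For the remaining
pairs, those with $1<\Delta<2$ and $2\le m\le\Delta(2\Delta-1)/(2-\Delta)$, we
neither prove nor refute the ratio $\rho(m,\Delta)$.

Section~\ref{pre} sets up the averaging. Section~\ref{one} treats one machine,
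and Section~\ref{many} treats parallel machines, including the counterexample.
Section~\ref{conc} closes with some remarks.

\section{Preliminaries}\label{pre}

Fix an instance. Let $S_j$ and $C_j$ be the start and completion times of job
$j$ under SPT, with ties broken arbitrarily. Let $S_j^*$ be its start time in a
fixed optimal non-preemptive schedule. We write $\SPT$ and $\OPT$ for the two
costs, and say that SPT is $\alpha$-competitive if $\SPT\le\alpha\,\OPT$ on all
instances. Every stretch is at least $1$, so $\OPT\ge n$.

Under SPT, job $j$ \emph{waits} during $[r_j,S_j)$ and \emph{runs} during
$[S_j,C_j)$. Machines count as idle before time $0$. The upper bounds use only
the following property of the rule.

\begin{myo}\label{rule}
At any time at which a job $j$ waits, no machine is idle and no job longer than
$j$ starts.
\end{myo}

\begin{myd}
Given a threshold $x\in[1,\Delta]$, call job $j$ \emph{short} if $p_j\le x$ and
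\emph{long} otherwise. The \emph{lag} of SPT at this threshold is
\[
L(x)=\sum_{j:\,p_j\le x}p_j\,(S_j-S_j^*).
\]
\end{myd}

Let $X\in[1,\Delta]$ be a random threshold with $\Pr(X\ge p)=1/p^2$ for
$1\le p\le\Delta$. In particular, $\Pr(X=\Delta)=1/\Delta^2$. Job $j$ is short
with probability $1/p_j^2$, so
\begin{equation}\label{average}
\mathbb{E}\,L(X)=\sum_j\frac{S_j-S_j^*}{p_j}=\SPT-\OPT .
\end{equation}
It therefore suffices to bound the lag at each threshold.

\section{Analysis of $1|r_j|\sum s_j$}\label{one}

On one machine, a run of consecutive short jobs is held up by at most one long
job, and the order within the run does not affect the lag.

\begin{myl}\label{blocks}
If $m=1$, then $L(x)\le\Delta\sum_{p_j\le x}p_j$ for every $x$, and
$L(\Delta)\le0$.
\end{myl}

\begin{proof}
Partition the short jobs into maximal blocks that SPT runs back to back. Let
$B$ be a block and $b$ its start time. Just before $b$, the machine is idle or
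runs a long job. If it is idle, Observation~\ref{rule} shows that no job of $B$
is released before $b$. If it runs a long job, then no job of $B$ was released
when that job started, so none is released before $b-\Delta$.

If the jobs of $B$ run back to back from time $a$, in any order, the sum of
their start times weighted by their lengths is
\[
a\sum_{j\in B}p_j+\sum_{i,j\in B,\ i<j}p_ip_j .
\]
Delaying jobs only increases this sum. SPT attains it with $a=b$, and the
optimal schedule pays at least its value for $a=b-\Delta$. So $B$ contributes
at most $\Delta\sum_{j\in B}p_j$ to $L(x)$. For $x=\Delta$ there is no long
job, so we may take $a=b$ for both schedules, and $B$ contributes at most $0$.
\qed
\end{proof}

\begin{myt}\label{single}
On one machine, $\SPT\le\OPT+(\Delta-\frac1\Delta)\,n$. Hence SPT is
$(\Delta-\frac1\Delta+1)$-competitive for total stretch.
\end{myt}

\begin{proof}
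By~\eqref{average} and Lemma~\ref{blocks},
\[
\SPT-\OPT\le\Delta\sum_jp_j\Pr(p_j\le X<\Delta)
=\sum_j\Bigl(\frac\Delta{p_j}-\frac{p_j}\Delta\Bigr)
\le\Bigl(\Delta-\frac1\Delta\Bigr)n .
\]
The ratio follows from $n\le\OPT$.
\qed
\end{proof}

\section{Analysis for $Pm|r_j|\sum s_j$}\label{many}

On several machines the order of the short jobs matters, so we compare volumes
of work instead of blocks. Section~\ref{sec-lag} bounds the lag in this way,
and Section~\ref{sec-ratio} derives the competitive ratio.
Section~\ref{sec-lower} shows that $\rho(m,\Delta)$ can fail when $\Delta<2$.

\subsection{The lag at one threshold}\label{sec-lag}

Fix a threshold $x$ and put
\[
\beta=\min\Bigl\{\frac\Delta m,\ \Delta-1\Bigr\},\qquad
D=\begin{cases}\Delta&\text{if }x<\Delta,\\
\Delta-\beta&\text{if }x=\Delta.\end{cases}
\]
Note that $D\ge1$. Let $U(t)$ be the total length of the short jobs that SPT
starts at or before time $t$. Let $P^*(t)$ be the amount of work that the
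optimal schedule performs on short jobs up to time $t$. We write $z^+$ for
$\max\{z,0\}$.

\begin{myl}\label{volume}
For every real $t$,
\[
P^*(t+1-D)-U(t)\le\sum_{j:\,C_j>t}(t+1-C_j)^+ .
\]
\end{myl}

\begin{proof}
Put $s=t+1-D$, so that $s\le t$. If SPT has started by time $t$ every short job
released before $s$, the left side is at most $0$. So assume that some short
job $k$ with $r_k<s$ waits throughout $[r_k,t]$. Then all machines are busy at
time $t$. Let $e_i$ be the completion time of the job running on machine $i$ at
that time.

Let $u$ be the last time, up to and including $t$, at which some machine starts
a long job or ends an idle period. By Observation~\ref{rule}, no short job
released before $u$ still waits at $u$. In particular, $u\le r_k<s$. Let $V$ be
the total length of the short jobs released before $u$. All other short jobs
are processed after $u$ in any schedule, so
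\[
P^*(s)\le V+m(s-u).
\]

By the choice of $u$, machine $i$ is busy throughout $[u,e_i)$, and every job
started in $(u,t]$ is short. Such a job is counted in $U(t)$ but not in $V$.
Jobs started by time $u$ end by time $u+\Delta$, so machine $i$ contributes at
least $e_i-u-\Delta$ to $U(t)-V$.

If $x=\Delta$, there is no long job, so some machine $i$ ends an idle period at
$u$. No job waits just before $u$, so the job that this machine starts at $u$
is not counted in $V$ either. This machine thus contributes $e_i-u$, a gain of
$\Delta\ge m\beta$. Hence, for every $x$,
\[
U(t)\ge V+\sum_{i=1}^m(e_i-u-D).
\]
Subtracting the two bounds gives $P^*(s)-U(t)\le\sum_i(t+1-e_i)$. The $e_i$ are
completion times of distinct jobs and exceed $t$, so the lemma follows.
\qed
\end{proof}

\begin{myc}\label{lag}
$\displaystyle L(x)\le\frac n2+\sum_{j:\,p_j\le x}p_j\Bigl(D-1+\frac{p_j}2\Bigr)$.
\end{myc}

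\begin{proof}
Integrate Lemma~\ref{volume} over all real $t$. On the right, each job
contributes $\frac12$. On the left, a short job $j$ contributes to
$P^*(t+1-D)$ a linear ramp from $0$ to $p_j$, centred at
$t=S_j^*+\frac{p_j}2+D-1$. It contributes to $U(t)$ a step of height $p_j$ at
$t=S_j$. The ramp minus the step has integral
$p_j(S_j-S_j^*)-p_j(D-1+\frac{p_j}2)$.
\qed
\end{proof}

\subsection{The competitive ratio}\label{sec-ratio}

\begin{myt}\label{parallel}
For all $m\ge1$ and $\Delta\ge1$, SPT is
$(\Delta+1-\beta/\Delta^2)$-competitive for total stretch on $m$ identical
machines, where $\beta=\min\{\Delta/m,\Delta-1\}$.
\end{myt}

\begin{proof}
Average Corollary~\ref{lag} over $X$. Job $j$ is short with probability
$1/p_j^2$, and $D$ drops by $\beta$ on the event $X=\Delta$, which has
probability $1/\Delta^2$. By~\eqref{average} and $p_j\ge1$,
\[
\SPT-\OPT\le\frac n2+\sum_j\Bigl(\frac{\Delta-1}{p_j}+\frac12
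-\frac{\beta p_j}{\Delta^2}\Bigr)\le\Bigl(\Delta-\frac\beta{\Delta^2}\Bigr)n .
\]
The ratio follows from $n\le\OPT$.
\qed
\end{proof}

\begin{myc}\label{claimed}
If $m=1$ or $\Delta\ge2$, then SPT is $(\Delta+1-\frac1{m\Delta})$-competitive,
and hence $(\Delta-\frac1\Delta+\frac32-\frac1{2m})$-competitive.
\end{myc}

\begin{proof}
For $m=1$ this is Theorem~\ref{single}. For $m\ge2$ and $\Delta\ge2$ we have
$\beta=\Delta/m$ in Theorem~\ref{parallel}. Finally,
$\rho(m,\Delta)-(\Delta+1-\frac1{m\Delta})
=(1-\frac1m)(\frac12-\frac1\Delta)\ge0$.
\qed
\end{proof}

\subsection{A counterexample for $\Delta<2$}\label{sec-lower}

Jobs of almost equal lengths can make SPT fall behind a little at a time, until
all machines but one are late by almost a whole job. A stream of unit jobs then
pays for this delay indefinitely.

\begin{myt}\label{lower}
For all $m\ge2$ and $\Delta>1$, the competitive ratio of SPT is at least
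$1+(1-\frac1m)\Delta$.
\end{myt}

\begin{proof}
For an integer $K$, put $\eta=\Delta/(K+m+1)$, $\sigma=K\eta$ and
$a=\sigma+m\eta$, so that $\Delta=a+\eta$. Take $K$ large enough that
$\sigma\ge1$. A \emph{batch} consists of one job of length $\sigma$, $m^2-1$
jobs of length $a$, and $m$ jobs of length $\Delta$. It can be completed in
time $T=(m+1)a$: one machine takes the jobs of lengths $\sigma$ and $\Delta$,
and each other machine takes $m+1$ jobs of length $a$.

Release a batch at each of the times $0,T,\dots,(K-1)T$. Then release $m$ unit
jobs at each of the times $KT,KT+1,\dots,KT+N-1$. Every batch can be finished
before the next release, and every unit job can then start on arrival. So
$\OPT\le mN+O(1)$ as $N\to\infty$ with $m$, $\Delta$ and $K$ fixed.

We claim that for $0\le k\le K$, SPT has started the first $k$ batches by time
$kT$, machine~$1$ is then free of them, and the other machines become free of
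them at time $kT+k\eta$. This is trivial for $k=0$, where we give the number
$1$ to the machine that takes the first job of length $\sigma$. Assume the
claim for some $k<K$, measure time from $kT$, and put $d=k\eta$. Since
$d<\sigma<d+a$, machine~$1$ and the other machines take turns, and the jobs of
the batch start as follows.
\[
\begin{array}{l|ccccc}
\text{machine }1\ &\ 0\ &\ \sigma\ &\ \sigma+a\ &\ \cdots\ &\ \sigma+(m-1)a\\
\text{each other machine}\ &\ d\ &\ d+a\ &\ d+2a\ &\ \cdots\ &\ d+ma
\end{array}
\]
The first job of machine~$1$ has length $\sigma$, the jobs in the last column
have length $\Delta$, and all others have length $a$. Machine~$1$ finishes at
$\sigma+ma+\eta$, which is later than the last start $d+ma$ and no later than
$T$. The other machines finish at $d+ma+\Delta=T+d+\eta$. This proves the
claim.

Now measure time from $KT$. Machine $i$ is available for unit jobs from time
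$b_i$, where $b_1=0$ and $b_i=\sigma$ for $i\ge2$. The mean of the $b_i$ is
$\bar b=(1-\frac1m)\sigma$. Suppose that machine $i$ runs $N_i$ unit jobs, so
that $\sum_iN_i=mN$. The start times of the unit jobs sum to at least
\begin{align*}
\sum_i\Bigl(b_iN_i+\frac{N_i(N_i-1)}2\Bigr)
&=\frac12\sum_i\bigl((b_i+N_i)^2-b_i^2\bigr)-\frac{mN}2\\
&\ge\frac m2(N+\bar b)^2-\frac{m\sigma^2}2-\frac{mN}2,
\end{align*}
by convexity. Their release dates sum to $mN(N-1)/2$. Hence
$\SPT\ge mN(1+\bar b)-m\sigma^2/2$. Let $N\to\infty$, and then let
$K\to\infty$, so that $\sigma\to\Delta$.
\qed
\end{proof}

\begin{myc}\label{false}
If $1<\Delta<2$ and $m(2-\Delta)>\Delta(2\Delta-1)$, then SPT is not
$\rho(m,\Delta)$-competitive.
\end{myc}

\begin{proof}
The condition forces $m\ge2$ and is equivalent to
$1+(1-\frac1m)\Delta>\rho(m,\Delta)$.
\qed
\end{proof}

\paragraph{A finite example.}
Take $m=2$, $\Delta=1.1$ and $K=30$, and multiply all times by $30$. A batch
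then has lengths $30,32,32,32,33,33$, and $30$ batches arrive at intervals of
$96$. Each can be split as $30+33+33=32+32+32=96$. SPT instead gives
$30+32+33=95$ to one machine and $32+32+33=97$ to the other, so the second
machine ends up late by $30$.

From time $2880$, release $10^4$ pairs of jobs of length $30$ at intervals of
$30$. Under SPT one job is waiting throughout this phase, so $\SPT\ge30000$. On
the other hand, $\OPT\le20000+180\cdot\frac{96}{30}=20576$. The ratio exceeds
$1.45$, whereas $\rho(2,1.1)<1.441$.

The example also locates a faulty step in~\cite{ST}. The proof of Lemma~5 there
asserts that SPT completes each job at most $(1-\frac1m)p_j$ later than a
single machine of speed $m$ that takes the jobs in the same order. With ties
broken by release date, the second job of each pair above is completed $30$
later, whereas $(1-\frac1m)p_j=15$.

\section{Concluding remarks}\label{conc}

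Averaging over one length threshold proves the ratio of Srivastav and Trystram
for $m=1$ and for $\Delta\ge2$. The ratio also holds for $\Delta=1$, where SPT
is optimal. Indeed, in any schedule of unit jobs the $k$-th start is no earlier
than the $k$-th release and, if $k>m$, at least one unit after the $(k-m)$-th
start; SPT always attains the larger of these bounds.

For $m\ge2$ and $\Delta>1$, Theorems~\ref{parallel} and~\ref{lower} place the
competitive ratio of SPT between $\Delta+1-\Delta/m$ and
$\Delta+1-\beta/\Delta^2$. It therefore tends to $\Delta+1$ as $m\to\infty$,
but we leave its exact value for fixed $m\ge2$ open. On one machine it is
exactly $\Delta$, as Appendix~\ref{exact} shows.

\appendix
\section{The exact ratio on one machine}\label{exact}

Let $m=1$. Since $L(\Delta)\le0$ and $1\le p_j\le\Delta$,
\[
\SPT-n\le\sum_jp_j(S_j-r_j)\le\sum_jp_j(S_j^*-r_j)\le\Delta^2(\OPT-n).
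\]
Theorem~\ref{single} gives $\SPT-n\le(\OPT-n)+(\Delta-\frac1\Delta)n$. Add the
first inequality to $\Delta$ times the second and divide by $\Delta+1$. This
yields $\SPT-n\le\Delta(\OPT-n)+(\Delta-1)n$, that is, $\SPT\le\Delta\,\OPT$.

Conversely, let $0<\varepsilon<1$. Release a job of length $\Delta$ at time
$0$, and unit jobs at times $\varepsilon+i$ for $0\le i<N$. Then
$\SPT=1+N(\Delta+1-\varepsilon)$. Running the first job last shows that
$\OPT\le N+1+(N+\varepsilon)/\Delta$. The quotient of these two expressions
tends to $\Delta$ as $N\to\infty$ and $\varepsilon\to0$.

\end{document}
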